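# A short analysis of hub placement in Euclidean hub-and-spoke networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carlsson and Jia gave an algorithm that places hubs in a convex polygon with uniform demand, and showed that it is within a factor of 5.86 of optimal when the hubs are joined by a star network. Their proof divides the input parameters into five regions, one of which is checked by computer. In this paper we give a short, self-contained proof that the same algorithm has ratio at most $4\sqrt2<5.66$ for every input, including inputs where the limit on the number of hubs is binding. The proof charges the cost of the network to the customers, which gives one lower bound for all polygon shapes and cost coefficients. The same estimates give the ratio $7.47$ for a complete-graph backbone. Separately, using the honeycomb theorem of Fejes Tóth, we prove the asymptotic formula for the optimal cost of a star network and find the limiting density of hubs away from the root.

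## 1 Introduction

In a hub-and-spoke network, each customer travels to a nearby hub and a backbone connects the hubs. Adding hubs shortens the trips and lengthens the backbone. The designer must therefore balance two costs:

1. The *backbone cost*. For a star network on a finite set $X=\{x_1,\dots,x_n\}$, this is proportional to $\mathrm{SN}(X)=\min_o\sum_i\|x_i-o\|$.
2. The *local cost*. For uniform demand in a region $C$, this is the Fermat-Weber value $\mathrm{FW}(X,C)=\iint_C\min_i\|x-x_i\|\,dA$.

Given a convex polygon $C$, a weight $\phi>0$ and a positive integer $k_0$, Carlsson and Jia [3] study the problem

$$\underset{X}{\text{minimize}}\ \ F(X)=\phi\,\mathrm{SN}(X)+\mathrm{FW}(X,C)\qquad\text{s.t.}\quad |X|\le k_0. \tag{1}$$

Their main algorithmic result is that their procedure HubPlacement solves (1) within a factor of 5.86. The proof occupies Sections 6 and 7 of [3] and five sections of its supplement. It compares three upper bounds with three lower bounds on five parameter regions, using branch-and-bound on the last. It is written out for the case where $k_0$ is not binding.

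The main contribution of this paper is a simpler proof of that result, for all $k_0$ and with constant $4\sqrt2$ (Theorem 1). We let each hub pass the cost of its backbone link on to its customers. A customer with a small bill must then be close to the root of the star, and convexity limits the number of such customers. This bounds the optimal cost from below by an expression that also bounds the algorithm's cost from above, up to a constant. The proof is contained in Sections 2 and 3.1 and uses no outside results and no computer.

Two further sections are not needed for Theorem 1. Section 3.2 treats the complete graph, for which [3] lists the ratio 7.69 without a detailed proof. Section 4 proves the asymptotic "contracted honeycomb" law, whose proof is sketched in Theorem 5 of [3]. We do not treat the other topologies or the multi-level networks of [3]. Its ratios for trees and tours rest on the companion paper [4].

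### Related work

Without a backbone, (1) is the continuous $k$-medians problem. Carlsson, Jia and Li [5] introduced the rectangle partition used below and obtained the ratio 2.74. Mohammadi, Devulapalli and Behroozi [11] obtained 2.002 with other partitions. Our Lemma 4 is a crude form of the disk and slab bounds in those papers.

Our charging rule comes from the work of Mettu and Plaxton [10] on discrete facility location. What we add is its use with opening costs proportional to the distance from a root, together with the tail bound of Lemma 2. Integrating that lemma recovers, in non-strict form, the theorem of Dumitrescu, Jiang and Tóth [6] that the mean distance from a point to a planar convex body exceeds one sixth of its diameter. In Claim 5, the arguments on aspect ratios, projections and star length are those of [3, 5], and the sector estimate is used in [1, 6]. We include all of these proofs.

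The lower bound in Section 4 follows the weak-convergence method of Bouchitté, Jimenez and Rajesh [2]; see [9] for a related result with position-dependent facility costs. The matching configuration is a conformal image of a lattice. Such patterns are known in physics as conformal crystals [12].

### Notational conventions

Hub sets are finite and nonempty. We write $t_+=\max\{t,0\}$, we let $\lfloor t\rceil$ be a nearest integer to $t$, and we set $d(x,X)=\min_i\|x-x_i\|$. The *root* $\bar x$ of $X$ is a point attaining the minimum in $\mathrm{SN}(X)$. Numbered results of [3] refer to its manuscript of June 20, 2013.

# Part I. Algorithmic analysis

## 2 An algorithmic formulation of (1)

We use the normalization of [3]. Rotate $C$ so that a diameter, of length $w$, is horizontal. Its axis-aligned bounding box $\square C$ then has width $w$ and height $h\le w$. After rescaling $C$ and $\phi$, we may assume that $wh=1$. The polygon contains two triangles on opposite sides of the diameter whose heights sum to $h$, so its area $A$ satisfies $1/2\le A\le1$.

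For each integer $k\ge1$, a hub set $X^k$ is built as follows. Give $\square C$ the label $k$. Whenever a rectangle has a label $j\ge2$, cut it perpendicular to its longer side into two rectangles labelled $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$, with areas proportional to their labels. This ends with $k$ rectangles of area $1/k$. The set $X^k$ consists of the nearest-point projections of their centers onto $C$.

The algorithm chooses $k$ using three numbers:

- $W$ is the mean distance from the center of $\square C$ to a point of $\square C$.
- $\gamma=(8A-4A^2-1)/3$.
- $\alpha$ is the largest value of $\iint_S\|x\|\,dA$ over sets $S$ of area $A$ that are star-shaped about the origin and lie in a $\sqrt3\times1/\sqrt3$ box centered there. It is denoted $H(A,\sqrt3,1/\sqrt3)$ in [3].

> **Algorithm HubPlacement** (Algorithm 3 of [3], star network). Set
> $$\kappa_1=\sqrt{\gamma/\phi},\qquad \kappa_2=\left(\frac{\alpha}{2W\phi}\right)^{2/3}.$$
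> Return the cheapest $X^k$ with $k\in\{1,\lfloor\kappa_1\rceil,\lfloor\kappa_2\rceil,k_0\}$ and $1\le k\le k_0$.

**Theorem 1.** *For every convex polygon $C$, normalized as above, every $\phi>0$ and every integer $k_0\ge1$, the output of HubPlacement costs at most $4\sqrt2\,F(X)$ for each hub set $X$ with $|X|\le k_0$.*

All that we need to know about the three numbers is

$$W\le\frac{w}{\sqrt6},\qquad \frac23\le\gamma\le\min\Big\{1,\frac{4A}{3}\Big\},\qquad \frac1{\sqrt{12}}\le\alpha\le1. \tag{2}$$

The first bound holds because the mean squared distance from the center of $\square C$ is $(w^2+h^2)/12$. The second follows from $3\gamma=3-4(1-A)^2=4A-(2A-1)^2$. For the third, the $\sqrt3\times1/\sqrt3$ box lies in the unit disk, so $\alpha\le1$. We may also take $S$ to contain the two triangles joining the origin to the short sides. These have total area $1/2$ and mean horizontal distance $1/\sqrt3$ from the origin, so $\alpha\ge1/\sqrt{12}$.

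Our bounds are expressed through the two lengths

$$N=N(\phi)=\max\left\{w\sqrt\phi,\ (3\phi w)^{1/3}\right\},\qquad \ell(k)=\max\left\{\frac wk,\ \sqrt{\frac3k}\right\}.$$

Note that $\ell(k)$ is decreasing in the real variable $k>0$.

### 2.1 Lower bounds

We first show that a convex region cannot be concentrated near one point.

**Lemma 2.** *For every point $o$ and every $s\ge0$,*
$$\mathrm{Area}\{x\in C:\|x-o\|>s\}\ge A\,(1-2s/w)_+^2.$$

*Proof.* Let the diameter join $(0,0)$ to $(w,0)$, and assume that $\lambda=1-2s/w>0$. The points of $C$ within distance $s$ of $o$ have abscissae in some interval $[a,a+2s]\subseteq[0,w]$. Cut $C$ along the vertical line with abscissa $a/\lambda\in[0,w]$. Shrink the left part by the factor $\lambda$ towards $(0,0)$, and the right part by the same factor towards $(w,0)$. By convexity both images lie in $C$. Their abscissae are at most $a$ and at least $a+2s$ respectively, and their total area is $\lambda^2A$. $\square$

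Next, for every point $y$ and every $t\ge0$, we have

$$\iint_C(t-\|x-y\|)_+\,dA\le P(t):=\min\left\{\frac{\pi t^3}{3},\ ht^2\right\}. \tag{3}$$

The first term is the integral over the whole plane. The second results from replacing distance by horizontal distance and integrating over a strip of height $h$.

**Theorem 3.** *Every hub set $X$ satisfies $F(X)\ge\frac A4\min\{w/3,\ N\}$.*

*Proof.* For each hub $x_i$, define $r_i\ge0$ by $P(r_i)=\phi\|x_i-\bar x\|$. Charge a customer $x\in C$ whose nearest hub is $x_i$ the amount

$$v(x)=\max\{r_i,\|x-x_i\|\}=\|x-x_i\|+(r_i-\|x-x_i\|)_+.$$

By (3), the total charge is at most $\mathrm{FW}(X,C)+\sum_iP(r_i)=F(X)$. If $v(x)\le t$, then

$$\|x-\bar x\|\le\|x-x_i\|+\|x_i-\bar x\|\le t+P(t)/\phi.$$

Lemma 2 therefore gives

$$F(X)\ge\int_0^\infty\mathrm{Area}\{v>t\}\,dt\ge A\int_0^\infty\left(1-\frac{2t}w-\frac{2P(t)}{\phi w}\right)_+^2dt.$$

Substitute $t=mz$ with $m=\min\{w/3,N\}$, so that $2t/w\le2z/3$. The term $2P(t)/(\phi w)$ is at most $2z^2$ if $N=w\sqrt\phi$, and at most $2\pi z^3\le\frac{32}5z^3$ if $N=(3\phi w)^{1/3}$. Hence $F(X)/(Am)$ is at least one of

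$$\int_0^{1/2}\left(1-\tfrac23z-2z^2\right)^2dz=\frac{34}{135},\qquad \int_0^{9/20}\left(1-\tfrac23z-\tfrac{32}5z^3\right)^2dz=0.2506\ldots,$$

since the expressions in parentheses are positive on these intervals. Both values exceed $1/4$. $\square$

The constraint $|X|\le k_0$ is handled by a second consequence of (3).

**Lemma 4.** *If $|X|\le k$, then $\mathrm{FW}(X,C)\ge A\,\ell(k)/8$.*

*Proof.* Integrating $d(x,X)\ge t-\sum_i(t-\|x-x_i\|)_+$ gives $\mathrm{FW}(X,C)\ge At-kP(t)$. Take $t=\ell(k)/4$. Then either $kht^2=t/4$ or $k\pi t^3/3=\pi t/16$, so $kP(t)\le t/4\le At/2$. $\square$

### 2.2 Upper bounds

Put $\beta=\sqrt{10}/9$. We bound the cost of $X^k$ for every $k$, and then evaluate the bounds at the algorithm's target value.

**Claim 5.** *We have $F(X^1)\le\sqrt2\,Aw/3$. For every integer $k\ge1$,*
$$\mathrm{SN}(X^k)\le kW,\qquad \mathrm{FW}(X^k,C)\le\beta A\,\ell(k).$$

*Proof.* Let $o$ be the center of $\square C$. The center of each final rectangle is no farther from $o$ than the points of that rectangle are on average. The distances from the $k$ centers to $o$ thus sum to at most $kW$. Projection onto $C$ does not increase distances, so $\mathrm{SN}(X^k)\le kW$.

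Let $\delta$ be the longest diagonal of a final rectangle. Every point of $C$ is within $\delta/2$ of a center, and hence within $\delta/2$ of a hub. The Voronoi cell of a hub in $C$ is convex and contains the hub, so it is described in polar coordinates by a radius $\rho(\theta)\le\delta/2$. Its local cost is $\int\rho^3/3\,d\theta$ and its area is $\int\rho^2/2\,d\theta$. Summing over the cells gives

$$\mathrm{FW}(X^k,C)\le A\delta/3.$$

For $k=1$ we have $\delta\le\sqrt2\,w$ and $\mathrm{SN}(X^1)=0$, which gives the bound on $F(X^1)$.

Finally, each piece of a cut keeps at least one third of the longer side. A piece can therefore have aspect ratio above 3 only if its parent does and the two have the same shorter side. By induction, each final rectangle either has aspect ratio at most 3, or has height $h$ and width $w/k>3h$. Its squared diagonal is at most $10/(3k)$ in the first case and at most $\frac{10}9(w/k)^2$ in the second. Thus $\delta\le3\beta\ell(k)$. $\square$

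**Claim 6.** *The number $\kappa=\max\{\kappa_1,\kappa_2\}$ satisfies $\phi\kappa W\le\frac23AN$ and $\beta\ell(\kappa)\le\frac35N$.*

*Proof.* By (2) and $A\ge1/2$,

$$\left(\frac{\phi\kappa_1W}{A}\right)^2=\frac{\gamma\phi W^2}{A^2}\le\frac49\phi w^2\le\left(\tfrac23N\right)^2,\qquad \left(\frac{\phi\kappa_2W}{A}\right)^3=\frac{\alpha^2\phi W}{4A^3}\le\frac{2\phi w}{\sqrt6}\le\left(\tfrac23N\right)^3.$$

This proves the first inequality. Similarly,

$$\frac w{\kappa_1}\le\sqrt{\tfrac32}\,N,\qquad \left(\frac3{\kappa_2}\right)^{3/2}=\frac{6\sqrt3\,\phi W}{\alpha}\le2\sqrt6\,N^3\le(1.7N)^3.$$

Hence $\ell(\kappa)\le1.7N$, and $1.7\beta<3/5$. $\square$

## 3 Proof of approximation bounds

### 3.1 The star network

*Proof of Theorem 1.* Fix $X$ with $|X|\le k_0$. If $w/3\le N$, then Claim 5 and Theorem 3 give $F(X^1)\le4\sqrt2\,F(X)$, and we are done. Otherwise Theorem 3 says that $AN\le4F(X)$. Let $k=\max\{1,\lfloor\kappa\rceil\}$.

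Suppose that $k\le k_0$, so that the algorithm tries $X^k$. It suffices to show that $F(X^k)\le\sqrt2\,AN$. If $k=1$, then $\kappa\le3/2$, and so $F(X^1)\le\frac32\beta A\ell(\kappa)\le\frac9{10}AN$. If $k\ge2$, then $r=k/\kappa$ lies in $[4/5,4/3]$, and Claims 5 and 6 give

$$\frac{F(X^k)}{AN}\le\frac{2r}3+\frac35\max\left\{\frac1r,\frac1{\sqrt r}\right\}.$$

The right-hand side is convex in $r$. Its values at the endpoints are $\frac{77}{60}$ and $\frac89+\frac{3\sqrt3}{10}<1.41$, and both are less than $\sqrt2$.

Suppose instead that $k>k_0$. Then $k_0<\kappa$, and Claims 5 and 6 together with Lemma 4 give

$$F(X^{k_0})\le\tfrac23AN+\beta A\ell(k_0)\le\left(\tfrac83+8\beta\right)F(X)<5.48\,F(X).$$

Since $5.48<4\sqrt2$, the proof is complete. $\square$

### 3.2 The complete graph

In this section the objective is $F_{\mathrm{CG}}(X)=\phi\,\mathrm{CG}(X)+\mathrm{FW}(X,C)$, where $\mathrm{CG}(X)=\sum_{i<j}\|x_i-x_j\|$. For this backbone, the algorithm of [3] replaces $\kappa_1$ and $\kappa_2$ by

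$$\left(\frac{\gamma}{2\phi}\right)^{1/3}\quad\text{and}\quad\left(\frac{\alpha}{4W\phi}\right)^{2/5}. \tag{4}$$

**Theorem 7.** *Under the hypotheses of Theorem 1, this algorithm minimizes $F_{\mathrm{CG}}$ subject to $|X|\le k_0$ within a factor of $112/15<7.47$.*

*Proof.* As in [3], the definition of $\mathrm{SN}$ and the triangle inequality give

$$\tfrac12|X|\,\mathrm{SN}(X)\le\mathrm{CG}(X)\le(|X|-1)\,\mathrm{SN}(X).$$

In particular $\mathrm{CG}(X^j)\le j(j-1)W$. Let $\kappa$ be the larger number in (4) and let $k=\max\{1,\lfloor\kappa\rceil\}$, so that $k(k-1)\le\kappa^2$. Substitution shows that $\kappa$ is also the number in Claim 6 for the star problem with weight $2\phi\kappa$. Writing $N'=N(2\phi\kappa)$, we get $\phi\kappa^2W\le AN'/3$ and $\beta\ell(\kappa)\le\frac35N'$. Consequently

$$\frac{F_{\mathrm{CG}}(X^k)}{AN'}\le\frac{k(k-1)}{3\kappa^2}+\frac35\max\left\{1,\frac\kappa k\right\}\le\frac{14}{15}.$$

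The last inequality is immediate if $\kappa\le k$. Otherwise the middle expression is at most $\frac13(1-\frac1k)+\frac35(1+\frac1{2k})\le\frac{14}{15}$.

Now fix $X$ with $n=|X|\le k_0$. If $n\ge\kappa$, then $k\le k_0$. Theorem 3 with weight $\phi\kappa/2$ gives $F_{\mathrm{CG}}(X)\ge\frac A4\min\{w/3,N'/2\}$. Hence $X^1$ or $X^k$ costs at most $\frac{112}{15}F_{\mathrm{CG}}(X)$.

If $n<\kappa$, the algorithm tries $j=\min\{k,k_0\}\ge n$. Its backbone cost is at most $\phi\kappa^2W$. This equals $\gamma W/(2\kappa)$ or $\alpha/(4\sqrt\kappa)$, so by (2) it is at most $\ell(\kappa)/4\le A\ell(n)/2$. Lemma 4 now gives

$$F_{\mathrm{CG}}(X^j)\le\left(\tfrac12+\beta\right)A\ell(n)\le(4+8\beta)F_{\mathrm{CG}}(X)<7F_{\mathrm{CG}}(X).\qquad\square$$

### 3.3 Summary table

| Backbone network | Ratio stated in [3] | Ratio proved here, same algorithm |
|---|---|---|
| Star network | 5.86 | $4\sqrt2<5.66$ |
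| Complete graph | 7.69 | $112/15<7.47$ |

# Part II. Asymptotic analysis

## 4 The case $\phi\to0$: the contracted honeycomb

We now drop the constraint $|X|\le k_0$ from (1), and replace $C$ by a compact region $R$ of positive area whose boundary has area zero. Hubs are confined to a fixed closed disk containing $R$ in its interior. This loses nothing, because projecting onto the disk does not increase $F$.

As in [3], the exact asymptotic constant requires the optimality of hexagons. Let $\alpha_1\approx0.3772$ be the mean distance from the center of a regular hexagon of unit area to its points. We use the following case of the theorem on sums of moments.

**Theorem 8** (Fejes Tóth [7]; see also [8]). *For every square $Q$ and every hub set $Y$, we have $\mathrm{FW}(Y,Q)\ge\alpha_1\,\mathrm{Area}(Q)^{3/2}/\sqrt{|Y|}$.*

Define

$$c=3\left(\frac{\alpha_1}2\right)^{2/3},\qquad J(o)=\iint_R\|x-o\|^{1/3}dA,\qquad f_o(x)=\left(\frac{\alpha_1}{2\|x-o\|}\right)^{2/3}.$$

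**Theorem 9.** *As $\phi\to0$, we have $\inf_XF(X)\sim c\,\phi^{1/3}\min_oJ(o)$, and a conformal image of the triangular lattice attains this value asymptotically. If any sequence of hub sets attains it asymptotically and their roots tend to $o$, then $o$ minimizes $J$, and the measures $\phi^{2/3}\sum_i\delta_{x_i}$ converge vaguely on $\mathbb R^2\setminus\{o\}$ to $f_o\mathbf 1_R\,dA$.*

For regions of fixed shape, $\min J$ is proportional to $\mathrm{Area}(R)^{7/6}$, which is the form given in [3].

*Proof.* Put $\mu_\phi=\phi^{2/3}\sum_i\delta_{x_i}$ and $\nu_\phi=\phi^{-1/3}d(x,X)\mathbf 1_R\,dA$, so that

$$\phi^{-1/3}F(X)=\int\|x-\bar x\|\,d\mu_\phi+\nu_\phi(R).$$

For the lower bound, take a sequence $\phi\to0$ and hub sets along which this quantity has a finite limit $L$. After passing to a subsequence, $\bar x\to o$, $\nu_\phi\to\nu$ weakly, and $\mu_\phi\to\mu$ vaguely on $\mathbb R^2\setminus\{o\}$.

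Let $Q\subseteq R\setminus\{o\}$ be a closed square. The function $d(\cdot,X)$ is 1-Lipschitz and its integral over $Q$ tends to zero, so it tends to zero uniformly on $Q$. The hubs serving $Q$ therefore eventually lie in any given compact neighborhood $Q'$ of $Q$ that avoids $o$. Theorem 8 gives $\nu_\phi(Q)^2\mu_\phi(Q')\ge\alpha_1^2\mathrm{Area}(Q)^3$. Passing to the limit and then shrinking $Q'$ to $Q$, we obtain

$$\nu(Q)^2\mu(Q)\ge\alpha_1^2\,\mathrm{Area}(Q)^3.$$

Let $f$ and $g$ be the densities of the absolutely continuous parts of $\mu$ and $\nu$. Lebesgue differentiation gives $g^2f\ge\alpha_1^2$ almost everywhere in $R$. By the inequality of arithmetic and geometric means,

$$L\ge\int\|x-o\|\,d\mu+\nu(R)\ge\iint_R\left(\|x-o\|f+\frac{\alpha_1}{\sqrt f}\right)dA\ge cJ(o).$$

If $L=c\min J$, then equality holds throughout. This forces $o$ to minimize $J$ and $\mu$ to equal $f_o\mathbf 1_R\,dA$. Since this holds for every convergent subsequence, the last assertion follows.

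For the upper bound, identify the plane with $\mathbb C$ and put a minimizer of $J$ at $0$. Let $\Lambda$ be a triangular lattice through $0$ whose hexagonal cells have area $\frac49(2\phi/\alpha_1)^{2/3}$, and set

$$Y=\{x\in\mathbb C:\ x^2=z^3\text{ for some }z\in\Lambda\}.$$

The lattice is invariant under the cube roots of unity. Hence, for any local branch of $x^{2/3}$, we have $x\in Y$ exactly when $x^{2/3}\in\Lambda$. Such a branch has Jacobian $\frac49|x|^{-2/3}$. On disks of radius $O(\phi^{1/3})$ it differs from a similarity by $O(\phi^{2/3})$, uniformly on compact sets avoiding $0$.

The hexagons therefore pull back to cells with one point of $Y$ each. A cell near $x$ has area $(1+o(1))\phi^{2/3}/f_0(x)$, and the mean of $d(\cdot,Y)$ over it is $(1+o(1))\alpha_1\phi^{1/3}/\sqrt{f_0(x)}$.

A bounded set contains $O(\phi^{-2/3})$ points of $Y$. Also $d(\cdot,Y)=O(\phi^{1/3})$ on bounded sets, because $z^{3/2}$ has bounded derivative there. Let $X$ consist of the points of $Y$ within $\phi^{1/4}$ of $R$, so that $d(\cdot,X)=d(\cdot,Y)$ on $R$ for small $\phi$. Bound $\mathrm{SN}(X)$ by the star centered at $0$. The hubs and customers within a small distance $\eta$ of $0$ contribute $O(\eta)$ to $\phi^{-1/3}F(X)$. Summing over the remaining cells, and letting $\phi\to0$ and then $\eta\to0$, we obtain

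$$\limsup_{\phi\to0}\ \phi^{-1/3}F(X)\le\iint_R\left(\|x\|f_0+\frac{\alpha_1}{\sqrt{f_0}}\right)dA=cJ(0).\qquad\square$$

## 5 Conclusions

We have shown that the guarantee for HubPlacement with a star backbone follows from one charging argument and elementary estimates on rectangles. The constants were chosen to keep the arithmetic short, and we do not claim that $4\sqrt2$ is tight. The charging rule relies on each hub having its own backbone link. It would be interesting to find a similar rule for trees and tours, where links are shared.
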